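# Optimization over the Efficient Set: From Two Criteria to Problems with Fixed Residuals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let (P) be the problem of maximizing a weighted sum of the $p$ criteria of a multiple objective linear program over its efficient set. The feasible set is compact, and the weights may have either sign. For $p=2$, Benson and Sayin showed that some optimal solution also solves one of three linear programs. For every $p$, we prove an error bound for lexicographic solutions which contains their theorem. The error vanishes under a condition that we call fixed residuals. This condition is necessary and sufficient for (P) to have, for all weights, an optimal solution that maximizes the positively weighted part of the sum over the whole feasible set. It holds for all bicriterion problems, and for classes of generalized network and resource sharing problems with any number of criteria. Under it, when $q\ge1$ weights are negative, $q\binom{q-1}{\lfloor (q-1)/2\rfloor}$ lexicographic linear programs determine the optimal value. In the worst case, no deterministic method that sees only the outcomes of such programs can use fewer.

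**Key Words.** Multiple objective linear programming, efficient set, lexicographic optimization, generalized networks, computational complexity.

## 1. Introduction

A multiple objective linear program usually has many efficient solutions. One way to choose among them, or to measure how poor they can be, is to optimize a further linear function over the efficient set. This problem, called problem (P), goes back to Philip (Ref. 1) and Benson (Ref. 2); see Yamamoto (Ref. 3) for a survey. It includes the computation of the nadir point, whose components are the worst values of the criteria over the efficient set (Ref. 4). Its feasible region is generally nonconvex, and it is NP-hard (Ref. 5).

Benson and Sayin (Ref. 6, Theorem 3.3) found a case in which linear programming is enough. Suppose that there are two criteria and that the objective of (P) is a linear combination of them. Then some optimal extreme point maximizes the objective or one of the two criteria over the entire feasible set.

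Later work has gone in two directions. Benson and Lee (Ref. 7) retained two criteria and allowed nonlinear objectives. For more criteria, Ehrgott and Tenfelde-Podehl (Ref. 8) obtained the nadir point from the efficient sets of the subproblems with one criterion deleted, and Liu and Ehrgott (Ref. 9) gave algorithms that exploit the location of optimal solutions on the boundary of the efficient outcome set. These methods still involve a search whose length depends on the polyhedron. Nor does low dimension alone ensure tractability in related problems: bilevel linear programming is NP-hard with a single upper-level variable (Ref. 10).

Here we extend the Benson–Sayin theorem to any number $p$ of criteria. We keep the assumption that the objective is a linear combination of the criteria, and we obtain three results.

First, for every such problem, a suitable lexicographic solution is optimal up to an explicit error. The error depends on *residuals*, that is, on how much of one criterion remains attainable after a group of other criteria has been fixed at an efficient extreme point of its own subproblem. It is zero when the residuals do not depend on the point chosen. This condition is automatic for $p=2$.

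Second, the condition is necessary and sufficient for the following form of the Benson–Sayin conclusion: for all weights, some optimal solution of (P) solves the linear program obtained by deleting the negative weights and dropping the efficiency requirement.

Third, under the condition, we find the exact worst-case number of lexicographic programs that a deterministic method needs when it sees only their outcomes. This number depends only on how many weights are negative.

Section 2 fixes the notation. Section 3 proves the error bound and the characterization. Section 4 identifies classes of problems that satisfy the condition, gives a solution procedure, and proves the lower bounds. Section 5 concludes.

## 2. Definitions and Preliminaries

Let $X\subseteq R^n$ be a nonempty polytope, and let $C$ be a matrix with rows $c_i^T$, $i\in I=\{1,\dots,p\}$. Consider

$$(\mathrm{MOLP})\qquad \operatorname{Vmax}\ Cx,\quad \text{s.t. } x\in X.$$

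A point $x\in X$ is efficient if no $x'\in X$ satisfies $Cx'\ge Cx$ and $Cx'\ne Cx$. Write $X_E$ for the set of efficient points. Given $w\in R^p$, the problem to be studied is

$$(\mathrm P)\qquad v=\max\ \langle w,Cx\rangle,\quad \text{s.t. } x\in X_E.$$

Let $Y=CX$, and let $Y_E$ be the set of points of $Y$ that are maximal in the componentwise order. Then $x\in X$ is efficient exactly when $Cx\in Y_E$, and each extreme point of $Y$ is the image of an extreme point of $X$ (Ref. 6, Lemmas 3.1 and 3.2). We may therefore work with $Y$.

The following facts hold for every polytope $Y$; see, for instance, Ref. 11.

(F1) A point of $Y$ is efficient if and only if it maximizes $\langle\lambda,y\rangle$ over $Y$ for some $\lambda>0$. Hence $Y_E$ is a union of faces, and each efficient point is a convex combination of efficient extreme points.

(F2) Each efficient extreme point is the unique maximizer of $\langle\lambda,y\rangle$ for all $\lambda$ in a nonempty open set of positive vectors.

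(F3) Any two efficient extreme points are joined by a path of efficient edges.

For $S\subseteq I$, let $y_S=(y_i)_{i\in S}$ and $Y_S=\{y_S\mid y\in Y\}$. Let $E_S$ be the efficient set of $Y_S$, and let $V_S$ be the set of its efficient extreme points. For $S=\emptyset$, each of these sets consists of the empty vector.

**Definition 2.1.** For $j\notin S$ and $a\in Y_S$, the *residual* of criterion $j$ at $a$ is

$$r_j(a)=\max\{y_j\mid y\in Y,\ y_S=a\}.$$

Its least value and its variation over $V_S$ are

$$m(j,S)=\min_{a\in V_S}r_j(a),\qquad \delta(j,S)=\max_{a\in V_S}r_j(a)-m(j,S).$$

**Definition 2.2.** Problem (MOLP) has *fixed residuals* when $\delta(j,S)=0$ for all $S\subseteq I$ and all $j\notin S$.

If $|S|\le1$, then $V_S$ is a single point. Thus every bicriterion problem has fixed residuals.

**Definition 2.3.** Let $\lambda^1,\dots,\lambda^s$ be a list of vectors spanning $R^p$. The associated *lexicographic program* maximizes $\langle\lambda^1,Cx\rangle$ over $X$, then maximizes $\langle\lambda^2,Cx\rangle$ over the resulting optimal set, and so on. Its *outcome* is the common value of $Cx$ on the final optimal set.

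For all small $\tau>0$, the outcome is the unique maximizer over $Y$ for the weight vector $\lambda^1+\tau\lambda^2+\dots+\tau^{s-1}\lambda^s$. For rational data, a suitable $\tau$ of polynomial size can be computed (see Ref. 10, Lemma 6). A lexicographic program then amounts to one linear program.

Throughout, $e_i$ is the $i$th unit vector, and

$$N=\{i\mid w_i<0\},\qquad B=I\setminus N,\qquad q=|N|,\qquad w_i^+=\max\{w_i,0\}.$$

For an ordering $\pi=(j_1,\dots,j_q)$ of $N$, let $(LP_\pi)$ be the lexicographic program with the list

$$w^+,\qquad e_i\ \ (i\in B,\text{ in increasing order}),\qquad e_{j_1},\dots,e_{j_q}.$$

Let $y^\pi$ be its outcome, and put $S_k=B\cup\{j_1,\dots,j_k\}$, so that $S_0=B$.

The subvector $\bar a=y^\pi_B$ does not depend on $\pi$. It is an extreme point of $Y_B$ that maximizes $\langle w_B,a\rangle$. It belongs to $V_B$, because $w_B\ge0$ and a point dominating it would be lexicographically better. The other components satisfy

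$$y^\pi_{j_k}=r_{j_k}(y^\pi_{S_{k-1}}),\qquad k=1,\dots,q.\tag{1}$$

Finally, we will refer to the linear programs

$$(LP_+)\quad \max_{x\in X}\ \langle w^+,Cx\rangle,\qquad\qquad (LP_i)\quad\max_{x\in X}\ \langle c_i,x\rangle .$$

## 3. Theoretical Results

The first lemma describes the addition of a criterion to a subproblem.

**Lemma 3.1.** Let $j\notin S$ and $a\in E_S$. Then $(a,r_j(a))\in E_{S\cup\{j\}}$ and $r_j(a)\ge m(j,S)$. If $a\in V_S$, then $(a,r_j(a))\in V_{S\cup\{j\}}$.

**Proof.** Let $(a',t)\in Y_{S\cup\{j\}}$ satisfy $(a',t)\ge(a,r_j(a))$. Efficiency of $a$ gives $a'=a$, and then $t=r_j(a)$. This proves the first assertion.

The function $r_j$ is concave on $Y_S$, and $a$ is a convex combination of points of $V_S$ by (F1). This proves the second.

If $a$ is extreme, the points of $Y_{S\cup\{j\}}$ that project to $a$ form a face of dimension at most one. The point $(a,r_j(a))$ is an endpoint of this face and is therefore extreme. $\square$

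The second lemma describes the removal of a criterion. It is in the spirit of the boundary results of Refs. 2 and 9. For $w=-e_j$, it is the subproblem principle of Ref. 8.

**Lemma 3.2.** Suppose that $S\cap N\ne\emptyset$. Then there are $j\in S\cap N$ and $a\in E_{S\setminus\{j\}}$ such that $(a,r_j(a))$ maximizes $\langle w_S,\cdot\rangle$ over $E_S$.

**Proof.** By (F1), there is a maximizer $y^0\in V_S$. By (F2), we may choose $\lambda>0$ such that $y^0$ maximizes $\langle\lambda,\cdot\rangle$ over $Y_S$ and the ratios $\lambda_i/|w_i|$, $i\in S\cap N$, are distinct. Let $t$ be the smallest ratio, attained at the index $j$. Then $\lambda+sw_S>0$ for $0\le s<t$. Component $j$ of $\lambda+tw_S$ is zero, and its other components are positive.

Since $Y_S$ has finitely many extreme points, one of them, say $y$, maximizes $\langle\lambda+sw_S,\cdot\rangle$ for a sequence of values $s\in(0,t)$ tending to $t$. By (F1), $y\in E_S$. For any $s$ in the sequence,

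$$s\langle w_S,y-y^0\rangle\ \ge\ \langle\lambda,y^0-y\rangle\ \ge\ 0.$$

Thus $y$ also maximizes $\langle w_S,\cdot\rangle$ over $E_S$.

Passing to the limit, $y$ maximizes $\langle\lambda+tw_S,\cdot\rangle$ over $Y_S$. By (F1), the vector $a=y_{S\setminus\{j\}}$ belongs to $E_{S\setminus\{j\}}$. Since $y$ is efficient, $y_j=r_j(a)$. $\square$

The next theorem places no restriction on $p$ or on the residuals.

**Theorem 3.1.** Each $y^\pi$ is an efficient extreme point of $Y$. For at least one ordering $\pi=(j_1,\dots,j_q)$ of $N$,

$$0\ \le\ v-\langle w,y^\pi\rangle\ \le\ \sum_{k=1}^q|w_{j_k}|\,\delta(j_k,S_{k-1}).\tag{2}$$

**Proof.** Starting from $\bar a\in V_B$, Eq. (1) and Lemma 3.1 give $y^\pi_{S_k}\in V_{S_k}$ for every $k$. This proves the first assertion and the left inequality.

For $B\subseteq S\subseteq I$, let $v(S)$ be the maximum of $\langle w_S,\cdot\rangle$ over $E_S$. Then $v(I)=v$ and $v(B)=\langle w_B,\bar a\rangle$. If $S\ne B$, take $j$ and $a$ from Lemma 3.2. Since $w_j<0$ and $r_j(a)\ge m(j,S\setminus\{j\})$,

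$$v(S)\le v(S\setminus\{j\})+w_j\,m(j,S\setminus\{j\}).$$

Apply this inequality $q$ times, beginning with $S=I$, and call the indices removed $j_q,j_{q-1},\dots,j_1$. For the resulting ordering $\pi$,

$$v\le\langle w_B,\bar a\rangle+\sum_{k=1}^q w_{j_k}\,m(j_k,S_{k-1}).$$

On the other hand, $y^\pi_{S_{k-1}}\in V_{S_{k-1}}$, so (1) gives $y^\pi_{j_k}\le m(j_k,S_{k-1})+\delta(j_k,S_{k-1})$. Therefore

$$\langle w,y^\pi\rangle\ge\langle w_B,\bar a\rangle+\sum_{k=1}^q w_{j_k}\big[m(j_k,S_{k-1})+\delta(j_k,S_{k-1})\big].$$

Subtraction yields (2). $\square$

We now show that fixed residuals are exactly what is needed for these solutions to be optimal for all weights.

**Theorem 3.2.** For any problem (MOLP), the following statements are equivalent.

(a) The problem has fixed residuals.

(b) For every $w\in R^p$, there is an ordering $\pi$ of $N$ such that the optimal solutions of $(LP_\pi)$ are optimal for (P).

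(c) For every $w\in R^p$, some optimal solution of (P) is optimal for $(LP_+)$.

**Proof.** Theorem 3.1 shows that (a) implies (b). Statement (b) implies (c), because the list defining $(LP_\pi)$ begins with $w^+$.

Assume (c), regarded as a property of the polytope $Y$. Fix $j\in I$, and put $S=I\setminus\{j\}$. We may assume that $S\neq\emptyset$. We will show that $\delta(j,S)=0$ and that $Y_S$ again has property (c). In general, $\delta(j,S)$ depends only on $Y_{S\cup\{j\}}$, so (a) will follow by induction on $p$.

*Step 1.* Let $\eta=\min\{y_j\mid y\in Y_E\}$, and let $a\in V_S$. By (F2), $a$ is the unique maximizer over $Y_S$ for some weight vector $\lambda>0$. Apply (c) with $w_S=\epsilon\lambda$ and $w_j=-1$, where $\epsilon>0$. The optimal outcome supplied by (c) has $y_S=a$. Being efficient, it equals $(a,r_j(a))$. Hence

$$\epsilon\langle\lambda,a\rangle-r_j(a)\ \ge\ \epsilon\langle\lambda,y'_S\rangle-y'_j,\qquad\text{for all } y'\in Y_E.$$

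Letting $\epsilon\to0$ gives $r_j(a)\le\eta$. The reverse inequality holds because $(a,r_j(a))\in Y_E$. Thus $r_j=\eta$ on $V_S$, and $\delta(j,S)=0$.

*Step 2.* Let $u\in R^S$, and take $w_S=u$ and $w_j=-K$. For sufficiently large $K>0$, every efficient extreme point that maximizes $\langle w,\cdot\rangle$ over $Y_E$ has $y_j=\eta$. By (F1), the same is true of every maximizer. Let $y$ be a maximizer supplied by (c). Then $y_j=\eta$, and $y_S$ maximizes $\langle u^+,\cdot\rangle$ over $Y_S$.

Suppose that $y_S\notin E_S$. By compactness, some $a\in E_S$ dominates $y_S$. Lemma 3.1 and Step 1 give $r_j(a)\ge\eta$, so $(a,r_j(a))$ dominates $y$. This contradiction shows that $y_S\in E_S$.

For each $a\in V_S$, Step 1 gives $(a,\eta)\in Y_E$, and therefore $\langle u,a\rangle\le\langle u,y_S\rangle$. By (F1), $y_S$ maximizes $\langle u,\cdot\rangle$ over $E_S$. Thus $Y_S$ has property (c). $\square$

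**Corollary 3.1.** Assume fixed residuals. If $w^+\ne0$, some extreme point of $X$ is optimal for both (P) and $(LP_+)$. If $w^+=0$, some extreme point of $X$ is optimal for both (P) and one of $(LP_1),\dots,(LP_p)$.

**Proof.** Take an extreme-point solution of the program $(LP_\pi)$ in Theorem 3.2(b). The first nonzero vector in its list is $w^+$ in the first case and a unit vector in the second. $\square$

**Remark 3.1.** Let $p=2$. The residuals are fixed, and a nonzero $w^+$ is either $w$ or a positive multiple of a unit vector. Corollary 3.1 therefore gives Theorem 3.3 of Ref. 6. No separate treatment of degenerate extreme points is needed.

The theorem also has a consequence for nonlinear objectives.

**Corollary 3.2.** Assume fixed residuals, and let $f:R^p\to R$ be quasiconcave and nondecreasing. Then the minimum of $f(Cx)$ over $X_E$ is attained by maximizing the $p$ criteria lexicographically in some order.

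**Proof.** Let $L$ be the set of outcomes of these $p!$ programs. Suppose that some $y\in Y_E$ lies outside $\operatorname{conv}L+R^p_+$. Separation gives $\mu\ge0$ with $\langle\mu,y\rangle<\langle\mu,z\rangle$ for all $z\in L$, and a small perturbation makes $\mu>0$. This contradicts Theorem 3.2(b) for $w=-\mu$. Hence each $y\in Y_E$ satisfies $y\ge z$ for some $z\in\operatorname{conv}L$, and $f(y)\ge f(z)\ge\min_L f$. $\square$

The following example shows that (2) can hold with equality when the residuals are not fixed.

**Example 3.1.** For an integer $h\ge2$, let $Q$ be the convex hull of the points $a^k=(k,h^2-k^2)$, $k=0,\dots,h$. Each $a^k$ is an efficient extreme point of $Q$. Let $Z=Q\times[0,1]$, and let $Z^k$ be the convex hull of the extreme points of $Z$ other than $(a^k,1)$. Take $w=(0,0,-1)$.

For $Y=Z$, we have $v=-1$. For $Y=Z^k$, the point $(a^k,0)$ is efficient, so $v=0$. If $k<h$, then $y^\pi=(a^h,1)$. The error in (2) is then $1=\delta(3,\{1,2\})$.

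## 4. Detecting and Solving Problems with Fixed Residuals

We first give sufficient conditions for fixed residuals. Say that (MOLP) has *pairwise tradeoffs* when at most two components of $y$ vary along each efficient edge of $Y$.

Polyhedra whose edges all have this property were studied by Fujishige, Makino, Takabatake, and Kashiwabara (Ref. 12). A similar edge condition describes substitute goods in economics (Ref. 13). Polymatroids are the classical example; for them, the residuals are the increments of Edmonds' greedy algorithm (Ref. 14).

**Theorem 4.1.**

(a) A problem with pairwise tradeoffs has fixed residuals.

(b) *Generalized networks.* Let $X=\{x\mid Ax=b,\ l\le x\le u\}$. If each column of the stacked matrix $\binom AC$ has at most two nonzero entries, then the problem has pairwise tradeoffs.

(c) *Resource sharing.* Let $b\in R^s_+$. For each $i\in I$, let $f_i:R^s_+\to R_+$ be concave and piecewise linear. Assume that $f_i$ is strictly increasing in each component in a set $G_i$ and independent of the other components. Then the following problem has fixed residuals:

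$$\operatorname{Vmax}\ (t_1,\dots,t_p),\quad\text{s.t. }\ 0\le t_i\le f_i(z^i),\quad z^i\ge0\ \ (i\in I),\quad \sum_{i\in I} z^i\le b.$$

(d) *Sums.* If $X=X'\times X''$ and $Cx=C'x'+C''x''$, then $\delta(j,S)\le\delta'(j,S)+\delta''(j,S)$, where primes refer to the two subsystems. In particular, fixed residuals are preserved.

**Proof.** (a) Fix $S$ and $j\notin S$, and put $T=I\setminus S$. By (F3), it suffices to show that $r_j(a)=r_j(a')$ when $[a,a']$ is an efficient edge of $Y_S$. Since both endpoints are efficient, $a'-a$ has at least two nonzero components.

The set $F=\{y\in Y\mid y_S\in[a,a']\}$ is a face of $Y$. On $F$, write $y_S=a+t(y)(a'-a)$. Fix a positive vector $\nu\in R^T$, and define the concave piecewise linear function

$$\rho(t)=\max\{\langle\nu,y_T\rangle\mid y\in F,\ t(y)=t\},\qquad 0\le t\le1.$$

A maximal linear piece of the graph of $\rho$ is a face of the image of $F$ under $y\mapsto(t(y),\langle\nu,y_T\rangle)$. Its preimage $H$ in $F$ is therefore a face of $Y$.

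Every $y\in H$ is efficient. Indeed, if $y'\in Y$ and $y'\ge y$, then $y'_S=y_S$, because $y_S\in E_S$. Hence $\langle\nu,y'_T\rangle\le\langle\nu,y_T\rangle$, and so $y'=y$.

Since $t(y)$ is not constant on $H$, it varies along some edge of $H$. At least two components in $S$ vary along this efficient edge, so $y_T$ is constant on it. The chosen piece of $\rho$ thus has slope zero. As the piece was arbitrary, $\rho(0)=\rho(1)$. Letting $\nu\to e_j$ gives $r_j(a)=r_j(a')$.

(b) Each edge of $Y$ is parallel to $Cg$ for some edge direction $g$ of $X$. Let $J$ be the support of $g$, and let $A_J$ and $C_J$ be the corresponding column submatrices. In the relative interior of the edge of $X$, the variables in $J$ lie strictly between their bounds. Hence the null space of $A_J$ is one-dimensional, and $A_J$ has rank $|J|-1$.

Since $A_Jg_J=0$, each nonzero row of $A_J$ has at least two nonzero entries. Thus $A_J$ has at least $2|J|-2$ nonzero entries. This leaves at most two for $C_J$, so $Cg$ has at most two nonzero components.

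(c) Let $a\in E_S$, and take a feasible solution with $t_S=a$. Every resource in $G=\bigcup_{i\in S}G_i$ is held entirely by members of $S$. Otherwise, the remainder could be given to some $i\in S$ for which $f_i$ strictly increases, and $a$ would be dominated. The resources outside $G$ can all be given to $j$ without changing $t_S$. Hence $r_j(a)=f_j(b')$, where $b'$ is $b$ with the components in $G$ set to zero. This value does not depend on $a$.

(d) Let $a\in V_S$, and choose $\lambda>0$ as in (F2). Since $Y_S=Y'_S+Y''_S$, the function $\langle\lambda,\cdot\rangle$ has unique maximizers $a'\in V'_S$ and $a''\in V''_S$ on the two summands. A sum $y'+y''$ projects to $a$ exactly when $y'_S=a'$ and $y''_S=a''$. Therefore $r_j(a)=r'_j(a')+r''_j(a'')$, and the inequality follows. $\square$

Part (b) covers capacitated flows with arbitrary gains, with the amounts delivered to $p$ terminals as criteria. Parts (a) and (d) cover any collection of independent linear subsystems, each of which affects at most two criteria. Fixed residuals are strictly more general than pairwise tradeoffs, as the next example shows.

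**Example 4.1.** In part (c), take $p=3$, $b=(3,3)$, and

$$f_i(z)=z_1+z_2-\tfrac14|\langle g^i,z\rangle|,\qquad g^1=(2,-1),\quad g^2=(1,-1),\quad g^3=(1,-2).$$

Then $y_1+y_2+y_3\le6$ on $Y$. Equality requires that all of $b$ be used and that $\langle g^i,z^i\rangle=0$ for each $i$. It holds exactly on the segment from $(0,6,0)$ to $(3,0,3)$. All three criteria vary along this efficient edge.

We now state the procedures. Call a family $\Pi$ of orderings of $N$ *covering* if, for every $S\subseteq N$ and $j\in N\setminus S$, some member of $\Pi$ lists the elements of $S$ first and $j$ immediately afterward. Step (ii) of the solution procedure is the subset recursion of Held and Karp (Ref. 15).

**Detection Procedure.** Given an objective $\langle d,x\rangle$, solve $C^Tw=d$. If a solution exists, check whether each independent subsystem affects at most two criteria or has the form in Theorem 4.1(b) or 4.1(c). If so, the residuals are fixed. This test is only sufficient.

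**Solution Procedure.** When the residuals are fixed, proceed as follows.

(i) Solve $(LP_\pi)$ for each $\pi$ in a covering family. By (1), the outcomes give $\bar a$ and all the numbers $m(j,B\cup S)$, where $S\subseteq N$ and $j\in N\setminus S$.

(ii) Put $\phi(\emptyset)=\langle w_B,\bar a\rangle$. For nonempty $S\subseteq N$, compute

$$\phi(S)=\max_{j\in S}\big[\phi(S\setminus\{j\})+w_j\,m(j,B\cup(S\setminus\{j\}))\big].$$

Trace the maximizing indices back from $N$ to obtain an ordering $\pi^*$.

(iii) Then $v=\phi(N)$, and the optimal outcome $y^{\pi^*}$ is assembled from the numbers found in (i). If an optimal point of $X$ is wanted, solve $(LP_{\pi^*})$.

By induction, $\phi(N)=\max_\pi\langle w,y^\pi\rangle$, so Theorem 3.2 justifies the procedure. If $q\le1$, one program suffices. In particular, under fixed residuals, the nadir point is found with $p$ programs.

For $q\ge1$, define

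$$M(q)=q\binom{q-1}{\lfloor(q-1)/2\rfloor}.$$

The first values are $1,2,6,12,30,60$. By an *outcome method* we mean a deterministic method that knows $p$ and $w$ and learns about the problem only from the outcomes of lexicographic programs. It may choose arbitrary spanning lists, and each choice may depend on the earlier outcomes.

**Theorem 4.2.** Fix $p$ and any $w\in R^p$ with $q\ge1$ negative components.

(a) There are $M(q)$ lexicographic programs, chosen in advance, whose outcomes determine $v$ and an optimal outcome for every problem with fixed residuals.

(b) Every outcome method that finds $v$ for all problems with pairwise tradeoffs uses at least $M(q)$ programs on one of them.

**Proof.** (a) It suffices to find a covering family of size $M(q)$. Form the acyclic network whose nodes are the subsets of $N$ and whose arcs are the pairs $(S,S\cup\{j\})$, $j\notin S$. Orderings correspond to paths from $\emptyset$ to $N$.

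The number of arcs with $|S|=k$ is $n_k=q\binom{q-1}{k}\le M(q)$. Send $M(q)/n_k$ units along each of them. By symmetry, this is a flow of value $M(q)$, and every arc carries at least one unit. By the integrality theorem for network flows, there is an integral flow with the same two properties. It decomposes into $M(q)$ paths, which together use every arc.

(b) We construct polytopes $Y$, taking $X=Y$ and $C$ the identity matrix. It suffices to treat $p=q$ and $w=(-1,\dots,-1)$. The general case follows by dividing component $j\in N$ by $|w_j|$ and appending zero components for $B$.

*Step 1. A reference problem.* Let $U$ consist of the vectors $e_i$, $e_i-e_l$, and $e_i-2e_l$, where $i\ne l$. The hyperplanes orthogonal to these vectors divide $R^q$ into finitely many open cones, called cells. The function

$$h^0(\lambda)=\sum_{u\in U}|\langle u,\lambda\rangle|$$

is the support function of the polytope $Y^0=\sum_{u\in U}[-u,u]$. The edges of $Y^0$ are parallel to vectors of $U$, so its tradeoffs are pairwise. Since $Y^0$ is invariant under permutations of the components, $\langle w,y^\pi\rangle$ has the same value $v^0$ for all $\pi$. By Theorems 4.1(a) and 3.2, $v^0$ is the optimal value of (P) for $Y^0$.

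*Step 2. The alternatives.* Let $k=\lfloor(q-1)/2\rfloor$. There are $M(q)$ pairs $(S,j)$ with $|S|=k$ and $j\notin S$. For each pair, put $T=N\setminus(S\cup\{j\})$ and

$$\gamma_{S,j}(\lambda)=\Big[\min\big(\{2\lambda_j\}\cup\{\lambda_i\mid i\in S\}\big)-\max\big(\{\lambda_j\}\cup\{2\lambda_l\mid l\in T\}\big)\Big]^+.$$

This function is continuous and positively homogeneous. It is linear on each cell, since the order of all the numbers $\lambda_i$ and $2\lambda_i$ is constant there. Moreover,

$$\gamma_{S,j}(\lambda)>0\quad\Longrightarrow\quad \lambda_i>\lambda_j\ \ (i\in S),\qquad \lambda_j>\lambda_l\ \ (l\in T).\tag{3}$$

A continuous function that is linear on the cells is convex if it is convex across each common facet of two cells. The function $h^0$ has a strictly convex bend across each of these finitely many facets. Hence, for a small $\epsilon>0$, the function $h^0-\epsilon\gamma_{S,j}$ is convex. It is therefore the support function of a polytope $Y^{S,j}$.

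This support function is differentiable off the hyperplanes. Thus the edges of $Y^{S,j}$ are parallel to vectors of $U$, and its tradeoffs are pairwise.

*Step 3. The outcomes.* Consider any spanning list $\lambda^1,\dots,\lambda^s$. For all small $\tau>0$, the vector $\sum_r\tau^{r-1}\lambda^r$ lies in one fixed cell. For each polytope constructed above, the outcome of the program is the gradient of the support function on that cell.

In particular, let $\pi$ list $S$, then $j$, then $T$. In its cell, all components of $\lambda$ are positive, and each exceeds twice the next in the order $\pi$. There $\gamma_{S,j}(\lambda)=\lambda_j$. The outcome of $(LP_\pi)$ for $Y^{S,j}$ is thus its outcome for $Y^0$ minus $\epsilon e_j$. Since this outcome is efficient, the optimal value for $Y^{S,j}$ is at least $v^0+\epsilon$.

*Step 4. Counting.* Each cell determines a strict ordering of the components of $\lambda$. By (3), at most one of the functions $\gamma_{S,j}$ is nonzero on it. Each program therefore distinguishes $Y^0$ from at most one of the $M(q)$ alternatives.

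If a method stops on $Y^0$ after fewer than $M(q)$ programs, some $Y^{S,j}$ gives the same outcomes to all of them. The method then returns the same value for two problems whose optimal values differ. $\square$

**Remark 4.1.** Without an assumption on the problem, no bound of this kind exists, even for $p=3$ and $q=1$. In Example 3.1, a program has the same outcome for $Z$ and $Z^k$ unless its outcome for $Z$ is $(a^k,1)$. An outcome method therefore needs at least $h+1$ programs, and $h$ is arbitrary.

Under the exponential time hypothesis, the exponential dependence on $q$ remains even for algorithms that can read the data.

**Theorem 4.3.** For rational problems with fixed residuals, (P) can be solved in time $2^q$ times a polynomial in the input size. With $q$ unrestricted, (P) is strongly NP-hard, even in the class of Theorem 4.1(b). Under the exponential time hypothesis, the factor $2^q$ cannot be replaced by $2^{o(q)}$.

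**Proof.** For the first assertion, use the solution procedure with one ordering for each of the $q2^{q-1}$ pairs $(S,j)$, or with a single program if $q=0$.

For the other assertions, take a loopless directed graph with node set $I$ and arc set $D$. For each arc $\alpha=(i,l)$, introduce variables $x_\alpha,x'_\alpha\in[0,1]$ with $x_\alpha+x'_\alpha=1$. Add $x_\alpha$ to criterion $i$ and $2x'_\alpha$ to criterion $l$. Take $w=(-1,\dots,-1)$, so that $q=p$. Theorem 4.1(b) applies.

The program $(LP_\pi)$ assigns each arc entirely to whichever endpoint comes first in $\pi$. The arc contributes $1$ to $\sum_iy_i^\pi$ if it points forward in $\pi$, and $2$ if it points backward. By Theorem 3.2, $-v-|D|$ is the least number of backward arcs over all orderings. This is the size of a minimum feedback arc set.

Karp (Ref. 16) proved that computing this size is NP-hard, by a reduction from vertex cover that doubles the number of nodes. Under the exponential time hypothesis, vertex cover has no algorithm whose running time is subexponential in the number of nodes (Ref. 17). Both remaining assertions follow. $\square$

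## 5. Conclusions

When the objective of (P) is a linear combination of the criteria, the Benson–Sayin theorem is a zero-error case of a bound that holds for any number of criteria. Fixed residuals characterize the problems for which, whatever the weights, an optimal solution can be found among those of $(LP_+)$. For these problems, $M(q)$ is the exact worst-case number of lexicographic programs that an outcome method needs to find the optimal value.

Two limits of the results should be noted. The necessity in Theorem 3.2 concerns all weight vectors at once, so a particular $w$ may be easy even when the residuals vary. Also, the detection procedure checks only sufficient conditions. Definition 2.2 can be tested by enumerating the sets $V_S$, but we have not given an efficient general test.

## References

1. PHILIP, J., *Algorithms for the Vector Maximization Problem*, Mathematical Programming, Vol. 2, pp. 207–229, 1972.
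2. BENSON, H. P., *Optimization over the Efficient Set*, Journal of Mathematical Analysis and Applications, Vol. 98, pp. 562–580, 1984.
3. YAMAMOTO, Y., *Optimization over the Efficient Set: Overview*, Journal of Global Optimization, Vol. 22, pp. 285–317, 2002.
4. ISERMANN, H., and STEUER, R. E., *Computational Experience Concerning Payoff Tables and Minimum Criterion Values over the Efficient Set*, European Journal of Operational Research, Vol. 33, pp. 91–97, 1987.
5. KUNO, T., *Linear Optimization over Efficient Sets*, RIMS Kôkyûroku, No. 1676, Kyoto University, 2010.
6. BENSON, H. P., and SAYIN, S., *Optimization over the Efficient Set: Four Special Cases*, Journal of Optimization Theory and Applications, Vol. 80, pp. 3–18, 1994.
7. BENSON, H. P., and LEE, D., *Outcome-Based Algorithm for Optimizing over the Efficient Set of a Bicriteria Linear Programming Problem*, Journal of Optimization Theory and Applications, Vol. 88, pp. 77–105, 1996.
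8. EHRGOTT, M., and TENFELDE-PODEHL, D., *Computation of Ideal and Nadir Values and Implications for Their Use in MCDM Methods*, European Journal of Operational Research, Vol. 151, pp. 119–139, 2003.
9. LIU, Z., and EHRGOTT, M., *Primal and Dual Algorithms for Optimization over the Efficient Set*, Optimization, Vol. 67, pp. 1661–1686, 2018.
10. SUGISHITA, N., and CARVALHO, M., *Complexity of Bilevel Linear and Bilevel Pricing Problems with a Single Upper-Level Variable*, Preprint, arXiv:2510.21126.
11. STEUER, R. E., *Multiple Criteria Optimization: Theory, Computation, and Application*, John Wiley and Sons, New York, New York, 1986.
12. FUJISHIGE, S., MAKINO, K., TAKABATAKE, T., and KASHIWABARA, K., *Polybasic Polyhedra: Structure of Polyhedra with Edge Vectors of Support Size at Most 2*, Discrete Mathematics, Vol. 280, pp. 13–27, 2004.
13. BALDWIN, E., and KLEMPERER, P., *Understanding Preferences: "Demand Types", and the Existence of Equilibrium with Indivisibilities*, Econometrica, Vol. 87, pp. 867–932, 2019.
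14. EDMONDS, J., *Submodular Functions, Matroids, and Certain Polyhedra*, Combinatorial Structures and Their Applications, Gordon and Breach, New York, New York, pp. 69–87, 1970.
15. HELD, M., and KARP, R. M., *A Dynamic Programming Approach to Sequencing Problems*, Journal of the Society for Industrial and Applied Mathematics, Vol. 10, pp. 196–210, 1962.
16. KARP, R. M., *Reducibility among Combinatorial Problems*, Complexity of Computer Computations, Plenum, New York, New York, pp. 85–103, 1972.
17. IMPAGLIAZZO, R., PATURI, R., and ZANE, F., *Which Problems Have Strongly Exponential Complexity?*, Journal of Computer and System Sciences, Vol. 63, pp. 512–530, 2001.
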